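# Nonblocking Supervision of Parameterized-Chain Networks with Signalled and Leaky Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameterized-chain network (PCN) joins finitely many distinguished subprocesses by linear segments of arbitrary length. Earlier work locates deadlocks in a class of such networks and leaves nonblocking supervisor synthesis as a long-term goal. We solve the synthesis problem, for all lengths at once, for any mixture of three kinds of segment. The first is a reliable track for identical items, with controllable entry and exit. The second is a queue for typed items, with controllable entry, uncontrollable advance and an uncontrollable discard at its far end. The third is a chain of arbitrary cells, entered through an idle end cell, whose contents can uncontrollably advance or vanish. The topology and the distinguished subprocesses are unrestricted. Generators are deterministic and fully observed, and marker and forbidden states are specified on the distinguished subprocesses. We show that one computable finite automaton defines the maximally permissive nonblocking supervisor of every instance that has one, and that the existence of supervisors has a computable cutoff. Each of four relaxations of the hypotheses makes it undecidable whether some instance can be supervised. A train network serves as an example.

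## I. Introduction

A *parameterized-chain network* is an infinite family of finite-state systems. Its members share finitely many *distinguished* subprocesses and differ in the lengths of the chains of isomorphic subprocesses that connect them. Railway junctions joined by track, machines joined by conveyors and base stations joined by relays all have this form. The theory of Ramadge and Wonham [3] yields the maximally permissive nonblocking supervisor of any one member. The computation must be repeated for every choice of lengths, however, and says nothing about the family as a whole.

Zibaeenejad and Thistle introduced PCN in [1], extending their work on rings [2]. They compute the circular waits of all instances under six conditions, which rest on weak invariant simulation and on a single input subprocess that acts as a source. They name nonblocking synthesis for tractable classes of parameterized networks as their long-term goal, noting that the synthesis method of Bherer *et al.* [4] does not treat blocking.

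The closest results come from infinite-state verification, where the counterpart of nonblocking control is almost-sure reachability. Abdulla *et al.* [5], [6] solve it for finite systems with counters that only the controller updates. For networks made only of our signalled tracks, such as the train example, our main theorem essentially follows from their work. Baier, Bertrand and Schnoebelen [8], [9] solve it for the unbounded lossy channels of [7], with random losses.

Neither method covers a system with both features. Its good states are upward closed in the counters and downward closed in the channel contents. The convergence theorem of [8] needs downward closure, while the algorithm of [5] needs a finite control graph. Finite lengths are a further obstacle: a full channel disables events, and questions about lossy systems that quantify over a size are often undecidable [10].

In this paper we solve the synthesis problem for networks of any topology that combine reliable signalled tracks with two kinds of *leaky* segment, in which items can be lost. The specification must refer only to the distinguished subprocesses. We compute a number $K$ such that the maximally permissive supervisor of every instance accepts or rejects a state by looking only at the distinguished subprocesses and at the subwords of length at most $K$ in each segment.

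The main step is an algorithm for energy games in which a move is an entire run of a lossy system, so that there are infinitely many moves. We also prove four undecidability results that delimit the class. One shows that the conditions of [1] do not by themselves suffice for synthesis. Our class neither contains nor is contained in that of [1].

Section II fixes notation, and Section III presents the model. Section IV develops the objects used in the analysis. Section V proves the main results from lemmas given in the appendix, and Section VI concludes.

## II. Preliminaries

### A. Words and orders

We write $u\sqsubseteq v$, and call $u$ a *subword* of $v$, if $u$ is obtained from $v$ by deleting letters. The subword order [11], the componentwise order on $\mathbb N^d$ and their finite products are well-quasi-orders. Thus every upward-closed set is the upward closure ${\uparrow}B$ of a finite *basis* $B$, and increasing sequences of upward-closed sets stabilize.

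We use the standard *backward search* [7], [12] in the following form. Let states be words, and suppose that the set $\mathrm{Pre}(Y)$ of predecessors of a regular set $Y$ is effectively regular. Fix a well-quasi-order under which the upward closure of each word is effectively regular. If the set $V$ of states that can reach a given regular target is upward closed, then a basis of $V$ is computable. Indeed, start with $B=\emptyset$. As long as the target or $\mathrm{Pre}({\uparrow}B)$ has an element outside ${\uparrow}B$, add it to $B$. This keeps ${\uparrow}B\subseteq V$ and ends with ${\uparrow}B=V$.

### B. Supervisory control

Generators are deterministic, and each event is *controllable* or *uncontrollable*. A specification consists of a set of forbidden states and one or more sets of marker states. A supervisor observes all events and may disable controllable ones. We call it *nonblocking* if the closed loop never enters a forbidden state and can always be continued to each marker set. Two disjoint marker sets can be used to exclude supervisors that bring the system to rest.

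**Definition 1.** A set $Y$ of states is *admissible* if it contains no forbidden state, is closed under uncontrollable transitions, and contains a path from each of its states to each marker set.

Unions of admissible sets are admissible, so there is a largest one. The states reachable under any nonblocking supervisor form an admissible set. Hence a nonblocking supervisor exists exactly when the initial state lies in the largest admissible set. The maximally permissive one then disables precisely the events that leave this set.

### C. Energy games

An *energy game* is played on a finite directed graph whose nodes are divided between Players 0 and 1. Arcs carry integer vectors, and some arcs are accepting. Player 0 wins a play if it is infinite, uses accepting arcs infinitely often, and keeps nonnegative the sum of an initial vector and the vectors traversed. It is decidable whether Player 0 has a winning strategy from a given node for some initial vector [13]; see also [5, Theorem 1].

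## III. The network model

### A. An illustrative example: traffic network

We take the train network of [1], in which each train has two cars. Intersection $I_1$ admits one train, from outside or from one of two return branches, and releases it car by car onto the main route. Intersection $I_2$ collects a train from the main route. That train then leaves the network or turns, car by car, into a branch. Each branch ends in a two-space section that collects a train and hands it to $I_1$.

The main route and the rest of each branch consist of any number of one-car spaces. We place signals at both ends of these three stretches. All other events are uncontrollable, including arrivals from outside. The marker states are those in which $I_2$ is empty.

### B. Parameterized-chain networks

We combine the distinguished subprocesses into one finite generator, the *core*, with state set $Q$. There are finitely many *segments* $e$, each with a finite state set $X_e$. An *instance* consists of the core and $n_e\ge3$ *cells* for each segment. The cells of $e$ have state set $X_e$ and a common initial state. Cell $1$ is the *head* and cell $n_e$ the *tail*.

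Some events involve the core alone. An *inner* event involves one cell or two adjacent cells, with the same transitions and controllability at every position. A *head* or *tail* event involves the core and the head or tail of one segment. None of these descriptions depends on the lengths.

Forbidden states are given by a set $F\subseteq Q$, and the marker sets are also given by subsets of $Q$. A state of an instance is written as a word: the core state, followed by the cell states of each segment from head to tail. Let $W$ be the union of the largest admissible sets of all instances.

### C. Assumptions on the segments

**Definition 2.** A segment is a *signalled track* if each cell is empty (state $0$) or holds one item (state $1$), and its events are as follows. An inner event moves an item from cell $i+1$ to an empty cell $i$. A tail event puts an item into the empty tail, and a head event removes one from the head. Head and tail events are controllable.

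**Definition 3.** A segment is a *drained queue* if each cell is empty (state $0$) or holds one letter from a finite alphabet of items, and its events are as follows. Uncontrollable inner events move any item from cell $i+1$ to an empty cell $i$. Each tail event is controllable and puts a specified item into the empty tail. Each head event removes a specified item from the head. For every item, one head event, its *discard*, is uncontrollable and is a self-loop at every core state.

**Definition 4.** A segment is *open* if it has a cell state $0$ with these properties:

(O1) A cell can return to $0$ from any state by uncontrollable events involving that cell alone.

(O2) For every state $a$, cells $(i,i+1)$ can pass from $(0,a)$ to $(a,0)$ by uncontrollable events involving only these cells.

(O3) Tail events are enabled only when the tail is in state $0$.

Drained queues and open segments are called *leaky*. Except in Theorem 3, we assume that every segment is a signalled track or is leaky. Events whose controllability is not prescribed above may be of either kind. In particular, the cells of an open segment may create, transform, split and combine items.

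**Remark 1.** Leaky segments adapt the source condition (5) of [1]. That condition lets the input subprocess meet a request without passing it upstream. If requests are viewed as items travelling against the arcs of the PCN, this is a discard. A drained queue has an uncontrollable source at one end, and an open segment has one in every cell.

The three segments of the traffic network are signalled tracks. In [1] a space also records whether it is handling a first or a second car. We omit this bit, since it is determined by the cars ahead and the state of the subprocess at the head.

## IV. The blocking analysis

### A. Reduced states

Let $d$ be twice the number of tracks. The *image* of a state of an instance is a pair $(y,c)$. The vector $c\in\mathbb N^d$ lists the numbers of occupied and of empty cells in each track. The *reduced state* $y$ consists of the core state, the word of cell states of each open segment, and the word of items in each queue.

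The *reduced system* has all such $y$ as its states, with no bound on queue contents. It inherits the transitions of the network, except for inner events of tracks and queues. A head event of a queue deletes the first item, and a tail event appends one. A head or tail event of a track acts on the core alone. Each transition has a *weight* $\delta\in\{-1,0,1\}^d$, the change it would make to $c$.

Fix a vector $n$ of lengths for the leaky segments. Let $\mathcal S_n$ be the system on the pairs $(y,c)$ in which $y$ fits these lengths and $c\in\mathbb N^d$. A reduced transition $y\to y'$ of weight $\delta$ leads from $(y,c)$ to $(y',c+\delta)$, provided that this is again such a pair. By Lemma 1, a state is in $W$ exactly when its image is in the largest admissible set $W_n$ of $\mathcal S_n$.

### B. Threat sets

Uncontrollable transitions have weight zero and never lengthen a queue. They are therefore the same in the reduced system and in $\mathcal S_n$. A reduced state is *clean* if its queues are empty and all cells of its open segments are in state $0$. Discards and (O1) lead uncontrollably from any reduced state to a clean one with the same core state.

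**Definition 5.** The *threat set* $T(y)$ is the set of core states reachable from $y$ by zero or more uncontrollable transitions.

Threat sets cannot grow along uncontrollable transitions. By Lemma 2, each set $\{y:s\in T(y)\}$ is upward closed under the subword order and has a computable basis. Let $\ell\ge3$ bound the lengths of the words in these bases. A reduced state is *long* if each of its open segments has more than $\ell$ cells.

### C. Attempts and viable sets

Consider a path $y_0\to\dots\to y_m$ of long reduced states. Give step $i$ the letter $(\delta_i,q_i,T(y_i))$, where $\delta_i$ is its weight and $q_i$ is the core state of $y_i$. A step is *silent* if it has weight zero and changes neither the core state nor the threat set. The *record* of the path is the letter $(0,q_0,T(y_0))$ followed by the letters of the nonsilent steps.

**Definition 6.** An *attempt* is the record $(\delta_0,q_0,T_0)\cdots(\delta_k,q_k,T_k)$ of a path that begins in a clean long state. A *point* is an element of $Q\times\mathbb Z^d$. When started at the point $(q_0,c)$, the attempt *visits* the points
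$$x_i=(q_i,c_i),\qquad c_i=c+\delta_0+\dots+\delta_i .$$
Its *outcomes at step $i$* are the points $(s,c_i)$ with $s\in T_i$; they include $x_i$. The attempt is *complete* if every marker set contains some $q_i$.

An attempt is a plan for reaching the marker states. Its outcomes are the points at which uncontrollable events can interrupt the plan, with the contents of all leaky segments lost.

**Definition 7.** A set $Z\subseteq(Q\setminus F)\times\mathbb N^d$ is *viable* if every point of $Z$ starts a complete attempt whose outcomes all lie in $Z$. The largest viable set is denoted $Z^*$.

Points with the same core state are ordered componentwise. The upward closure of a viable set is viable, so $Z^*$ is upward closed and has a finite basis.

## V. Main results

We first describe $W$ when the leaky segments are long (Theorem 1), and then treat all instances (Theorem 2).

**Theorem 1.** Consider a PCN whose segments are signalled tracks, drained queues or open segments, with a specification on the core. One can compute a basis of $Z^*$ and a number $N$ with the following property. In every instance whose leaky segments have at least $N$ cells, a state with image $(y,c)$ belongs to $W$ if and only if
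$$T(y)\times\{c\}\subseteq Z^*. \tag{1}$$

*Proof.* Proposition 2 computes the basis. For each basis point, enumerate paths until one gives a complete attempt from that point with outcomes in $Z^*$. Choose $N>\ell$ at least as large as every word length on these finitely many paths. Let all entries of $n$ be at least $N$. By Lemma 1, it suffices to show that (1) describes $W_n$.

(*Only if*) Let $Z_n$ consist of the points $(q,c)$ such that $W_n$ contains the clean state with core state $q$ and vector $c$. Since $W_n$ is closed under uncontrollable transitions, $(y,c)\in W_n$ implies $T(y)\times\{c\}\subseteq Z_n$. From each clean state of $W_n$, some path in $W_n$ visits all marker sets in turn. Its record is a complete attempt with outcomes in $Z_n$. Thus $Z_n$ is viable, and $Z_n\subseteq Z^*$.

(*If*) We show that the set $Y$ of states of $\mathcal S_n$ satisfying (1) is admissible. It contains no forbidden state and is closed under uncontrollable transitions. From $(y,c)\in Y$, pass uncontrollably to the clean state with the same core state $q$. The point $(q,c)$ lies above a basis point of $Z^*$. By Lemma 3(a) and the choice of $N$, the attempt chosen for that basis point is the record of a path that fits the lengths $n$. Started at $(q,c)$, it has all its outcomes in $Z^*$. The path therefore keeps the vector nonnegative, stays in $Y$ and visits every marker set. □

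Call two states *$K$-equivalent* if they have the same core state and, segment by segment, the same subwords of length at most $K$. They may belong to different instances.

**Theorem 2.** Consider a PCN whose segments are signalled tracks, drained queues or open segments, with a specification on the core. One can compute $K\ge3$ such that $W$ is a union of $K$-equivalence classes. Consequently:

(a) A finite automaton accepting $W$ is computable. In every instance that has a nonblocking supervisor, the maximally permissive one enables an event exactly when this automaton accepts the resulting state.

(b) The instance with lengths $(n_e)$ has a nonblocking supervisor if and only if the instance with lengths $(\min(n_e,K))$ has one. In particular, it is decidable whether all instances have one, and whether some instance does.

*Proof.* We use induction on the number of leaky segments. Take $N$ from Theorem 1, and let $\beta$ exceed every entry in the basis of $Z^*$. Condition (1) depends only on $T(y)$ and on the entries of $c$ truncated at $\beta$. Both are determined by the core state and the subwords of length at most $\max(\ell,\beta)$.

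For each leaky segment $e$ and each $j$ with $3\le j<N$, form a new PCN by fixing the length of $e$ at $j$ and including its cells in the core. This network satisfies the hypotheses and has one leaky segment fewer. Induction gives a constant $K_{e,j}$ for it. Let $K$ be the maximum of $N$, $\beta$ and all the $K_{e,j}$.

Two words with the same subwords of length at most $K$ are equal, or both have length at least $N$. Hence two $K$-equivalent states either both fall under Theorem 1, or agree on a leaky segment $e$ of some length $j<N$. In the first case (1) holds for both or for neither. In the second they are $K_{e,j}$-equivalent states of the new PCN. In either case both or neither belong to $W$.

A finite automaton can track the subwords of length at most $K$. To determine its accepting states, choose a representative of each class and carry out finite synthesis in that representative's instance. This proves (a). The initial states of the two instances in (b) are $K$-equivalent, which proves (b). □

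For the traffic network, the reachable part of $W$ can be found by hand. Let $D$ be the set of reachable states in which $I_2$ has sent only the first car of a train into a branch and that branch, including its end section, is full.

Suppose that $D$ meets $W$, and choose a common state with the fewest free spaces on the main route. Arrivals are uncontrollable, so we may assume that $I_1$ is occupied. Before the branch can release a train, $I_1$ must move a car onto the main route. A path in $W$ to a marker state therefore contains a state of $D$ with fewer free spaces, a contradiction.

On the other hand, no uncontrollable event enters $D$. From any other reachable state, $I_2$ can finish its current turn, after which all trains can leave the network. Thus a reachable state is in $W$ exactly when it is outside $D$. The supervisor forbids a train to begin turning into a branch with exactly one free space. This can happen only on a branch of odd length, in agreement with [1]. The argument gives the same supervisor if only the empty network is marked.

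The next theorem shows that Theorem 2(b) fails under four changes to its hypotheses. Part (c) uses a zero test of the kind given in [6].

**Theorem 3.** It is undecidable whether some instance of a PCN has a nonblocking supervisor, in each of the following cases:

(a) The only segment is a queue as in Definition 3 but without discards. This holds even if the resulting ring satisfies conditions (1)–(5) of [1], with the core as input subprocess.

(b) The only segment is a drained queue, except that one tail event is uncontrollable.

(c) The segments are two tracks whose head and inner events are uncontrollable.

(d) The segments are three signalled tracks, and a marker state must also have empty tracks.

*Proof.* The proof of Lemma 1 applies in all four cases, so we describe queues by their contents and tracks by their counts. All segments start empty.

*Part (a)*: Reachability of a control state is undecidable for deterministic machines with one FIFO queue (cf. [14]). Assume that no state both reads and writes, and that every letter has a reading transition. Use the control of the machine as the core, and its reading transitions as items. To write a letter, the core inserts any transition that reads it. To execute a reading transition, it removes that item. Mark the target state. Add a forbidden state, with local events to and from every other core state. Make all events of the core controllable. Some instance has a nonblocking supervisor exactly when the machine reaches the target.

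Direct the arcs of the ring against the flow of items. All subprocesses are strongly connected, and each shared event is enabled in just one state of the receiver. These are conditions (1) and (2) of [1]. The receiver can always reach that state without involving the sender, and the core can do so by local events. The full relations are therefore weak invariant simulations, as (3) and (5) require. Separating reading from writing gives (4).

*Part (b)*: A Turing machine halts exactly when, for some tape length, repeated application of a letter-to-letter transducer leads from its initial configuration to a halting one. The items are the configuration letters and two symbols $\triangleright$ and $\#$. The core runs the following program by controllable events.

From its start state it passes an *emptiness test*. It inserts $\triangleright$ and an initial configuration of any length, and then repeats a loop. The loop passes a *fullness test* and removes $\triangleright$. If the configuration last written is halting, the core enters the marker state. Otherwise it inserts $\triangleright$, and alternately removes and inserts configuration letters along an accepting run of the transducer.

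The tests are core states with extra uncontrollable transitions. At the emptiness test, an event removing any item leads to a forbidden state. At the fullness test, the string "insert $\#$, remove $\triangleright$, remove $\#$" leads there through two new states. Finally, every core state has a controllable return to the start state.

Suppose that the machine halts. Take a queue that exactly fits $\triangleright$ and the tape, and run the program without discards. At each fullness test, $\#$ can be inserted only after $\triangleright$ has been discarded. Hence no forbidden state is uncontrollably reachable from the run. From every state that is so reachable, discards and a return lead to the initial state. These states form an admissible set.

Conversely, take a path in $W$ from the initial state to a marker state, and consider it from its last visit to the start state. The queue is empty at the emptiness test, so afterwards it holds at most one $\triangleright$. It holds one at each fullness test, since $\triangleright$ is removed next. At that test the queue must be full with $\triangleright$ first, since otherwise discards and the uncontrollable string reach the forbidden state. Thus nothing is discarded before the first fullness test. Nor is anything discarded between two such tests, because the program inserts as many items as it removes. Each pass therefore transforms one whole configuration correctly, and the machine halts.

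*Part (c)*: Let the tracks hold the counters of a two-counter machine, and mark its halting state. At a conditional instruction, controllable core events choose "nonzero" or "zero". After "nonzero", only the head event of the tested track is possible. After "zero", that head event leads to a forbidden state, while a controllable event continues the computation. Every path in $W$ from the initial state to the marker state is a correct computation. Conversely, a halting computation is an admissible set when the tracks are long enough.

*Part (d)*: Modify (c) by making head events controllable and incrementing a third counter after each instruction. Let "zero" lead instead to a state with two uncontrollable core events. One continues the computation. The other enters a marked core state from which only the two untested tracks can be emptied. In the halting state all three tracks can be emptied.

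Within $W$ every "zero" choice is correct, and a computation that has not halted can be continued within $W$. The third track is finite, so the machine halts if an initial state is in $W$. Conversely, a halting computation together with its emptying paths is admissible when the tracks are long enough. □

**Remark 2.** No multiply-recursive function of the network size bounds $K$. Given a lossy channel system, represent its channels by drained queues and its transitions by controllable events, and mark its target state. Add the start state, emptiness test and returns of part (b). A loss can always be postponed until the message reaches the head. Hence some instance has a nonblocking supervisor exactly when the target is reachable. That problem cannot be decided in multiply-recursive time [15], whereas checking all instances with lengths at most $K$ takes time elementary in $K$ and the network size.

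## VI. Conclusion

We have solved the nonblocking synthesis problem for parameterized-chain networks built from signalled tracks, drained queues and open segments, under full observation and for specifications on the distinguished subprocesses. One finite automaton gives the maximally permissive supervisor for all lengths, and finitely many instances determine the lengths for which a supervisor exists.

The worst-case cost of constructing the automaton is necessarily very high. Once it is constructed, each control decision takes one pass over the state. Subclasses with small cutoffs, and supervisors that cannot observe the interior of a segment, remain to be studied.

## Appendix

This appendix proves the results used in Section V. The first allows us to ignore the positions of items in tracks and queues.

**Lemma 1.** A state whose leaky segments have lengths $n$ belongs to $W$ if and only if its image belongs to $W_n$.

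*Proof.* A transition of an instance either leaves the image unchanged or induces a transition of $\mathcal S_n$ with the same event. Conversely, a transition from the image of a state can be executed from that state, after inner events have brought an item to the head or emptied the tail of one track or queue. If the transition is uncontrollable, so are these inner events. It follows that images and preimages of admissible sets are admissible. □

We need two observations about open segments.

*Packing.* Let $|u|\le|w|$, and suppose that the nonzero letters of $u$ occur in order in $w$, each at a position at least as large as its position in $u$. Then uncontrollable inner events turn $w$ into $u0^{|w|-|u|}$. Indeed, reset the other cells by (O1) and advance the selected letters by (O2), beginning nearest the head. This applies in particular when $u\sqsubseteq w$.

*Padding.* A *padding* of a reduced state appends zeros to its open segments. Let $y\to y_1$ be a transition and $\bar y$ a padding of $y$. The same event is enabled at $\bar y$ and leads to a state $z$. This is a padding of $y_1$, unless the event is a tail event of a padded segment. In that case, by (O3), the event changes the segment from $v0$ to some $va$ in $y$, and from $v0^{k+1}$ to $v0^ka$ in $\bar y$. Packing then takes $z$ to a padding of $y_1$.

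The next lemma gives a finite description of threat sets. Write $y\sqsubseteq y'$ if the core states agree and each word of $y$ is a subword of the corresponding word of $y'$.

**Lemma 2.** (a) If $y\sqsubseteq y'$, then $T(y)\subseteq T(y')$. A basis of $\{y:s\in T(y)\}$ is computable for each $s\in Q$.

(b) Let $\ell$ bound the word lengths in these bases. Inserting a $0$ into an open segment, behind at least $\ell$ cells, does not change the threat set.

*Proof.* (a) Pack the open segments of $y'$ into paddings of those of $y$. Any uncontrollable path from $y$ can now be imitated. Open segments follow it by the padding observation. The path inserts nothing into queues, and before each removal we discard the extra items ahead of the required one. This proves the inclusion. Transitions rewrite the core state and boundedly many adjacent letters, so predecessors of regular sets are effectively regular. Backward search gives the bases.

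(b) Let $y'$ result from $y$ by the insertion, and let $b\sqsubseteq y'$ be a basis element for $s$. The word of $b$ in the affected segment has length at most $\ell$. If its $j$th letter is nonzero, it is matched with a cell of $y$. When that cell precedes the inserted one, its position is at least $j$. Otherwise its position in $y$ exceeds $\ell\ge j$. Packing thus takes $y$ to a state above $b$, so $s\in T(y)$. The reverse inclusion follows from (a). □

The next lemma shows that attempts can be replayed in longer segments and restarted after an interruption.

**Lemma 3.** (a) Given a path from a long state $y$, every padding of $y$ starts a path with the same record and the same queue contents.

(b) Let an attempt $\pi$ started at $x$ have the outcome $z$, and let $\pi'$ be an attempt started at $z$. Then some attempt started at $x$ visits every point that $\pi'$ visits, has every outcome of $\pi'$, and has no outcomes other than those of $\pi$ and $\pi'$.

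*Proof.* (a) Imitate each step $y\to y_1$ by the padding observation. By Lemma 2(b), both the resulting state and the padding of $y_1$ have threat set $T(y_1)$. The packing steps between them are uncontrollable, so the threat set is constant along them. They are therefore silent.

(b) By (a), realize both attempts with the same lengths of open segments. Follow the first path up to the step with outcome $z$. Continue uncontrollably to the core state of $z$, and then to a clean state. This adds no outcomes. Now follow the second path. □

The following proposition is the only decidability property of attempts that we need. Its proof refines the subword order, because an item in the middle of a queue affects the threat set and cannot be discarded on its own.

**Proposition 1.** It is decidable whether a given regular language contains an attempt.

*Proof.* Write $u\equiv v$ if two words have the same subwords of length at most $\ell$. This is a congruence of finite index. By Lemma 2(a), threat sets depend on queue contents only through their classes. Label each item in a queue with the class of the word behind it.

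For long states, write $y\preceq y'$ if the following hold:

- the core states are equal and $T(y)=T(y')$;
- each open segment of $y$ is a subword of that of $y'$;
- each labelled queue content of $y$ is a subword of that of $y'$.

This is a well-quasi-order. Finite automata compute labels and threat sets, so the upward closure of each state is effectively regular.

Suppose that $y\preceq y'$ and $y\to y_1$. Pack the open segments of $y'$ into paddings of those of $y$. In each queue, discard the items ahead of the first matched item, or all items if the queue of $y$ is empty. Call the result $y''$. Corresponding queues of $y$ and $y''$ are both empty or begin with the same labelled item, so their contents are congruent. With Lemma 2(b), this gives $T(y'')=T(y)=T(y')$. The uncontrollable steps from $y'$ to $y''$ are therefore silent.

Now execute at $y''$ the event of $y\to y_1$, obtaining $z$. Appending the same item to two congruent contents preserves their congruence and the equality of matched labels. Removing matched first items leaves congruent contents, because those items have equal labels. Open segments behave as in the padding observation. By Lemma 2(b), $T(z)=T(y_1)$ in every case, and so $y_1\preceq z$. Hence every record of a path from $y$ is the record of a path from $y'$.

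Form the product of the long reduced states with a finite automaton for the language, letting the automaton move on nonsilent steps. The states that can reach acceptance form an upward-closed set, and backward search computes it. It remains to test whether this regular set contains a clean state paired with the automaton state reached on its initial letter. □

We turn to $Z^*$. A *certificate* is a finite set $B\subseteq(Q\setminus F)\times\mathbb N^d$ each of whose points starts a complete attempt with outcomes in ${\uparrow}B$. Certificates can be enumerated and are closed under finite unions. Each satisfies ${\uparrow}B\subseteq Z^*$, and any basis of $Z^*$ is a certificate.

The difficulty is to recognize when the enumeration has reached $Z^*$. As in [5], [16], we proceed by induction on sets of coordinates. To cope with infinitely many attempts, we gradually discover steps that the supervisor can safely undo. Cutting each attempt at its first step of any other kind leaves a finite game.

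**Lemma 4.** Let $B$ be a certificate and $C\subseteq\{1,\dots,d\}$. Suppose that ${\uparrow}B$ and $Z^*$ have the same projection onto $Q\times\mathbb N^{C'}$ for every proper subset $C'$ of $C$. Then it is decidable whether they have the same projection onto $Q\times\mathbb N^C$.

*Proof.* Call a point $(q,c)$ *settled* if some $(q,b)\in B$ has $b_j\le c_j$ for all $j\in C$. We must decide whether $Z^*$ has an unsettled point.

Let $\beta$ exceed all entries in $B$. A *candidate* is an unsettled point $(q,c)$ with $q\notin F$ and $0\le c_j<\beta$ for all $j\in C$. Every unsettled point of $Z^*$ is a candidate. Indeed, suppose that $(q,c)\in Z^*$ and $c_j\ge\beta$ for some $j\in C$. The hypothesis for $C\setminus\{j\}$ then gives a point of $B$ that settles it.

From now on, *translations* are by vectors that vanish on $C$. There are finitely many candidates up to translation. For candidates, write $x\ge z$ if $x$ is a nonnegative translate of $z$.

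An attempt started at a candidate is *legal* if all its outcomes are candidates or settled, and every point it visits before the last is a candidate. A legal attempt is *successful* if it is complete or ends at a settled point. Every unsettled point of $Z^*$ starts a successful attempt with outcomes in $Z^*$: take a complete attempt with such outcomes, and cut it at the first settled point visited, if any.

*Clusters.* Let $S$ be a finite nonempty set of candidates. Write $x\to_S z$ if $x\ge z$, or if some attempt started at $x$ has an outcome $\ge z$ and each of its outcomes is settled or $\ge$ an element of $S$. By upward translation and Lemma 3(b), this relation is transitive. Call $S$ a *cluster* if $x\to_S z$ for all $x,z\in S$. Singletons and translates of clusters are clusters, as is the union of two clusters that meet. Clusters can be enumerated.

A *link* is an ordered pair of candidates whose vectors differ by at most $1$ in each coordinate. Links are taken up to translation, so there are finitely many. A link is *reversible* if its ends lie in a common cluster. The links of a legal attempt at step $i$ are the pairs $(x_{i-1},z)$, where $z$ is a candidate outcome at step $i$ and $x_{-1}=x_0$.

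Fix a set $E$ of reversible links. Any finite set of candidates connected by links of $E$, disregarding direction, lies in a cluster.

*Claim 1. If a successful attempt has all its links in $E$, then $Z^*$ has an unsettled point.*

The candidate outcomes of the attempt, including its starting point $x_0$, lie in a cluster $S$. For each $x\in S$, combine $x\to_S x_0$ with an upward translate of the successful attempt, using Lemma 3(b). The resulting attempt from $x$ is complete or visits a settled point. Each of its outcomes is settled or $\ge$ an element of $S$.

Translate $S$ and these finitely many attempts by one vector that is large outside $C$. Then $S$ is nonnegative and all settled outcomes lie in ${\uparrow}B$. An attempt that visits a settled point can be continued from it by a complete attempt with outcomes in ${\uparrow}B$. Thus $S\cup B$ is a certificate, which proves the claim.

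*The finite game.* A pair $(x,H)$ is an *exit* if some legal attempt, with last step $k$, satisfies these conditions:

- all its links before step $k$ belong to $E$;
- $x=x_{k-1}$, and $H$ is its set of candidate outcomes at step $k$;
- $(x,z)\notin E$ for some $z\in H$.

A finite automaton reading a record can check these conditions for a given pair, since it only needs to remember the last visited candidate up to translation. By also remembering the marker sets visited, it can check the hypothesis of Claim 1. Proposition 1 therefore decides that hypothesis and computes the finitely many exits up to translation.

Define an energy game $\Gamma(E)$ on the translation classes of candidates, with the coordinates outside $C$ as its vector. At $x$, Player 0 either moves to some $z$ with $(x,z)\in E$ or chooses an exit $(x,H)$. In the second case Player 1 chooses the next point from $H$. The accepting moves are the choices of exits.

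*Claim 2. If $Z^*$ has an unsettled point and no successful attempt has all its links in $E$, then Player 0 wins $\Gamma(E)$ from that point.*

At an unsettled point of $Z^*$, Player 0 takes a successful attempt with outcomes in $Z^*$. Let $k$ be its first step with a link outside $E$. She moves along the visited points to $x_{k-1}$ and chooses the exit given by step $k$. Every answer is again an unsettled point of $Z^*$, so she can repeat this forever. All points of the play lie in $Z^*$ and are therefore nonnegative.

*Claim 3. If Player 0 wins $\Gamma(E)$ from some point, then some link outside $E$ is reversible.*

Let $M$ be the finite nonempty set of $\ge$-minimal nonnegative candidates from which she wins. From $m\in M$, a winning strategy follows finitely many links of $E$ and then chooses an exit $(x_m,H_m)$. Every point of $H_m$ is winning, and hence is $\ge$ an element of $M$. Draw an arc from $m$ to $m'\in M$ whenever some $z\in H_m$ satisfies $z\ge m'$. Let $M_0$ be a strongly connected component that no arc leaves.

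For $m\in M_0$, choose a legal attempt $\pi_m$ that witnesses the exit $(x_m,H_m)$. Consider the walk from $m$ to $x_m$, the starting point of $\pi_m$, and the candidate outcomes of $\pi_m$ before its last step. These points are connected by links of $E$, so they lie in a cluster $S_m$. Put
$$S=\bigcup_{m\in M_0}(S_m\cup H_m).$$

Any two points of $S_m$ are related by $\to_S$. The attempt $\pi_m$ relates its starting point to every point of $H_m$. Each point of $H_m$ is $\ge$ an element of $M_0$, and every arc from $m$ to $m'$ gives $m\to_S m'$. Since $M_0$ is strongly connected, transitivity makes $S$ a cluster. It contains $x_m$ and $H_m$, and hence both ends of a link outside $E$. This proves the claim.

*The algorithm.* Start with $E=\emptyset$ and repeat the following. If a successful attempt has all its links in $E$, report an unsettled point, by Claim 1. Otherwise solve $\Gamma(E)$ as in Section II-C. If Player 0 wins from no point, report that there is no unsettled point, by Claim 2. If she wins from some point, enumerate clusters until a reversible link outside $E$ appears, and add it to $E$. Claim 3 guarantees that this search ends. There are finitely many links, so the algorithm terminates. □

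**Proposition 2.** A basis of $Z^*$ is computable.

*Proof.* Start with $B=\emptyset$ and treat the subsets $C\subseteq\{1,\dots,d\}$ in order of increasing size. While Lemma 4 reports an unsettled point for $C$, enumerate certificates until one contains such a point, and add that certificate to $B$. The search succeeds because a basis of $Z^*$ is such a certificate. Each addition strictly enlarges the projection of ${\uparrow}B$ onto $Q\times\mathbb N^C$, so only finitely many additions occur. Projections already equal to those of $Z^*$ remain so. After the full set of coordinates has been treated, ${\uparrow}B=Z^*$. □
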